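# How Many Equation Subsets Does a Multidimensional Filter Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multidimensional filter of Gould, Leyffer, and Toint may be built on $p$ possibly overlapping subsets of the $m$ equations, and the choice of these subsets was left open. We ask how small $p$ can be if the filter must still accept the Newton iterates that it accepts with one subset per equation. We consider square systems, exact Gauss–Newton steps, a small margin proportional to the trial residual, and Newton residuals with at most $s\le m-2$ nonzero components. Subsets fixed in advance succeed if and only if they form an $s$-disjunct family. Hence $O(s^2\log m)$ overlapping subsets suffice, whereas $m$ disjoint ones are needed. If the subsets may be tailored to a run of $T$ iterations, the worst case requires $(1+o(1))\,s\ln T/(\ln 2)^2$ of them when $\ln s=o(\ln T)$ and $\ln T=o(s)$. The lower bounds come with smooth systems, with everywhere nonsingular Jacobians, on which too few subsets cost arbitrarily many iterations.

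**Key words.** nonlinear equations, filter methods, trust-region algorithms, lower bounds, group testing

**AMS subject classifications.** 65H10, 65K05, 90C30, 05D40

## 1. Introduction

We study the dimension of the filter used to globalize Newton's method for the system
$$c(x)=0, \tag{1.1}$$
where $c:\mathbb R^m\to\mathbb R^m$ is twice continuously differentiable with Jacobian $J$. A *family* is a list $\mathcal I=(\mathcal I_1,\dots,\mathcal I_p)$ of subsets covering $[m]=\{1,\dots,m\}$. For a residual vector $z\in\mathbb R^m$, we write
$$\theta_j(z)=\|z_{\mathcal I_j}\|,\qquad \theta(z)=(\theta_1(z),\dots,\theta_p(z)),$$
where $\|\cdot\|$ is the Euclidean norm, and we set $f(x)=\tfrac12\|\theta(c(x))\|^2$.

Gould, Leyffer, and Toint [9] adapted the filter of Fletcher and Leyffer [6] to (1.1). Their method stores past values of $\theta$ and accepts a trial point that improves on each of them in some component. The *full filter*, with one subset per equation, performed best in their experiments, but it stores $m$ numbers per entry. They also tried coarser partitions, suggested that merging subsets would do only moderate harm, and posed the choice of the subsets as an open question [9, sections 4.4 and 5].

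The method was later implemented in FILTRANE [11] and extended to unconstrained minimization [10]. Ways of keeping a filter small are discussed by Fatemi and Mahdavi-Amiri [5] and, in two dimensions, by Kiessling, Leyffer, and Vanaret [15]. We know of no earlier bound on the number of subsets needed to retain the steps accepted by the full filter.

This number depends on how localized the nonlinearity is. A Newton step solves every equation that is affine along that step. The new residual thus has at most $s$ nonzero components if at most $s$ equations behave nonlinearly, even when these equations change from step to step. For such residuals, and for the algorithm and margins specified below, we obtain the following results.

- A family fixed in advance must be $s$-disjunct when $s\le m-2$, and this is sufficient. Overlap, which [9] allows but does not test, can reduce $p$ from $m$ to $O(s^2\log m)$ (Theorem 3.3).
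- A random family that loses any given comparison with probability at most $\delta$ needs $(1+o(1))\,s\ln(1/\delta)/(\ln2)^2$ subsets, and this many suffice. Here $\delta\to0$, $\ln(1/\delta)=o(s)$, and $s\ln(1/\delta)=o(m)$ (Theorem 3.5).
- Even complete knowledge of a run of $T$ iterations leaves a worst case of $(1+o(1))\,s\ln T/(\ln2)^2$ subsets, when $\ln s=o(\ln T)$ and $\ln T=o(s)$ (Theorem 4.3).
- It is NP-hard to decide whether three subsets suffice for a given sequence of residuals (Theorem 4.4).

Several tools come from group testing and hashing. Disjunct families are due to Kautz and Singleton [14]. Our random families have the structure of Bloom's hash coding [2] and of the count-min sketch [3]; see [18] for deterministic sketches. The correlation argument in Lemma 3.4 is that of Mézard and Toninelli [17] and Aldridge [1]. An upper bound of order $s\log T$ for group testing with $T$ prescribed supports is given by Gonen, Langberg, and Sprintson [8]. Our contributions are the connection with the filter, the conversion of one rejected step into an iteration lower bound, and the matching bounds for tailored subsets.

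Section 2 describes the algorithm and the cost of a rejection. Section 3 treats subsets chosen in advance, section 4 treats subsets tailored to the problem, and section 5 discusses the scope of the results.

## 2. Subsets, filter, and Newton iterates

**2.1. The acceptance test.** We use the margin [9, (2.3)], which is the one chosen in all the experiments of that paper. Given $\gamma_\theta\in(0,1)$, we say that a residual $z$ *passes* a residual $r$ if
$$\theta_j(z)<\theta_j(r)-\gamma_\theta\|\theta(z)\|\quad\text{for some }j. \tag{2.1}$$
We denote the margin constant of the full filter by $\epsilon\in(0,1)$, so that its test reads
$$|z_i|<|r_i|-\epsilon\|z\|\quad\text{for some }i. \tag{2.2}$$
Such an index $i$ is a *witness*. The ranges used in [9] are $\gamma_\theta<1/\sqrt p$ and $\epsilon<1/\sqrt m$. Note that if $z$ does not pass $r$, then neither does any $z'$ with $|z'_i|\ge|z_i|$ for all $i$.

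A family *admits* a sequence $r_1,\dots,r_T$ if $r_k$ passes $r_\ell$ whenever $\ell<k$. A vector is *$s$-sparse* if it has at most $s$ nonzero components. We write $e_i$ for a coordinate vector and $\mathbf 1_S$ for the indicator vector of $S$.

**2.2. The algorithm.** The following is Algorithm 2.1 of [9] with the Gauss–Newton model, a Euclidean trust region, and exact subproblem solutions.

> **Algorithm 2.1.**
>
> **Step 0.** Choose $x_0$, $\Delta_0>0$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$, and $0<\eta_1<\eta_2<1$. Start with $k=0$, no filter entries, and the flag `RESTRICT` off.
>
> **Step 1.** Stop if $\nabla f(x_k)=0$.
>
> **Step 2.** Let $v_k$ minimize $q_k(v)=\frac12\|\theta(c(x_k)+J(x_k)v)\|^2$, subject to $\|v\|\le\Delta_k$ if `RESTRICT` is on. Set
> $$\rho_k=\frac{f(x_k)-f(x_k+v_k)}{q_k(0)-q_k(v_k)}.$$
>
> **Step 3.** If $\|v_k\|\le\Delta_k$ and $\rho_k\ge\eta_1$, accept the step. Failing this, accept it if $c(x_k+v_k)$ passes every entry, and make this residual a new entry. On acceptance, set $x_{k+1}=x_k+v_k$ and turn `RESTRICT` off. Otherwise set $x_{k+1}=x_k$ and turn it on.
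>
> **Step 4.** If $\|v_k\|>\Delta_k$, keep the radius. Otherwise multiply it by a number in $[\gamma_0,\gamma_1]$, $[\gamma_1,1]$, or $[1,\gamma_2]$, according as $\rho_k<\eta_1$, $\eta_1\le\rho_k<\eta_2$, or $\rho_k\ge\eta_2$. Increase $k$ and return to Step 1.

Only $\theta(r)$ is stored for an entry $r$. The deletion of dominated entries in [9] changes no decision, so we omit it.

A *Newton run* is a sequence $x_0,\dots,x_T$ such that, for $k<T$, the matrix $J(x_k)$ is nonsingular, $c(x_k)\ne0$, and $x_{k+1}=x_k-J(x_k)^{-1}c(x_k)$. Its *residuals* are $c(x_1),\dots,c(x_T)$. At such points the unrestricted minimizer of $q_k$ is the Newton step, whatever the family. Hence, if a family admits the residuals, Algorithm 2.1 follows the run for every $\Delta_0$.

**2.3. The cost of a rejection.** Our first lemma is a converse to this observation. It reduces all later lower bounds to statements about sequences.

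**Lemma 2.1.** *Let $m\ge3$, and let $r_1,\dots,r_L\in\mathbb R^m$ be distinct nonzero vectors with a common zero component. Given $\Delta_0$ and $\gamma_2$, there exist $x_0$, a constant $\kappa>0$, and $C^\infty$ diffeomorphisms $c_K$ of $\mathbb R^m$, for $K\ge1$, whose Newton run from $x_0$ has residuals $r_1,\dots,r_L,0$. Moreover, the following hold for every family and every $\gamma_\theta\in(0,1)$.*

(i) *If the family admits $r_1,\dots,r_L$, Algorithm 2.1 finds the root of $c_K$ in $L+1$ iterations.*

(ii) *Otherwise it needs at least*
$$\kappa\left(\gamma_\theta K/\sqrt p\right)^{1/2} \tag{2.3}$$
*iterations to bring $\|c_K\|$ below $\frac12\min_{1\le k\le L}\|r_k\|$.*

*Proof.* Assume that the last component is the common zero, and regard the $r_k$ as vectors of $\mathbb R^{m-1}$. Choose $r_0$ of larger norm than all of them, and put $r_{L+1}=0$.

Since $m-1\ge2$, for each $0\le k\le L$ there is a positive multiple $A_k$ of a rotation such that $A_k(r_k-r_{k+1})=r_k$. Write $A_k=\exp(B_k)$ with $B_k$ real. Take a smooth, compactly supported vector field that equals $B_k(y-r_k)$ near $r_k$ for $0\le k\le L$ and vanishes near the origin. Its time-one flow $F$ is a diffeomorphism with $F(0)=0$.

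Choose $\varrho\in(0,1]$ so that the closed balls $\mathcal B_k$ of radius $\varrho$ about $r_0,\dots,r_{L+1}$ are disjoint and
$$F(y)=r_k+A_k(y-r_k),\qquad \|F(y)\|\ge\tfrac12\|r_k\|\qquad(y\in\mathcal B_k,\ k\le L). \tag{2.4}$$
The Newton step for $F$ from any point of $\mathcal B_k$, $k\le L$, then leads exactly to $r_k-A_k^{-1}r_k=r_{k+1}$.

Let $\psi$ be a smooth function equal to $\|y-r_k\|^2$ on each $\mathcal B_k$, and define
$$c_K(y,t)=\big(F(y),\ K(t-\psi(y))\big),\qquad x_0=(r_0,0).$$
This map is a diffeomorphism. Since $\psi$ and $\nabla\psi$ vanish at every $r_k$, its Newton iterates are $(r_k,0)$, with the required residuals. A dilation of the variables is equivalent to a rescaling of $\Delta_0$, so we may assume that $\Delta_0=\varrho/2$. The zero vector passes every nonzero vector, and (i) follows.

Now let $r_{k+1}$ be the first term that fails to pass an earlier one. All Newton steps are longer than $\Delta_0$. The algorithm therefore reaches $(r_k,0)$ with radius $\varrho/2$ and entries $r_1,\dots,r_k$. Every accepted step after the first either reduces $f$ or yields a residual that passes $r_1$. Hence all iterates from $x_1$ on satisfy
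$$\|c_K\|\le\|\theta(c_K)\|\le M,\qquad M=\sqrt p\,\|r_1\|/\gamma_\theta. \tag{2.5}$$

Put $h=(2M/K)^{1/2}$, and suppose first that $3\gamma_2h\le\varrho/2$. Consider an iteration from the $k$th on at which $\|y-r_k\|\le\varrho/2$ and $\Delta\le\varrho/2$. The Newton step is longer than $\Delta$, and its residual has the form $(r_{k+1},\ast)$. It is rejected, by the monotonicity noted after (2.2).

An accepted step $v=(u,w)$ is therefore restricted. It has length $\Delta$, because the unique unconstrained minimizer of the model lies outside the trust region. Also $y+u\in\mathcal B_k$. The last component of the linearized residual is
$$\lambda=K(t-\psi(y))+K\big(w-\nabla\psi(y)^Tu\big).$$
Since the step reduces the model, (2.5) gives $|\lambda|\le M$. The last component of the new residual is $\lambda-K\|u\|^2$, so (2.5) also gives $\|u\|\le h$. Using $\|\nabla\psi(y)\|\le1$ and $h\le1$, we obtain
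$$|w|\le 2M/K+\|u\|\le2h.$$
Thus $\Delta=\|v\|\le3h$, and the next radius is at most $3\gamma_2h\le\varrho/2$. Rejected steps do not increase the radius.

By induction, these estimates hold for as long as $\|y-r_k\|\le\varrho/2$. Leaving this ball takes at least $\varrho/(2h)$ iterations, and (2.4) yields (ii).

If instead $3\gamma_2h>\varrho/2$, then $\gamma_\theta K/\sqrt p$ is bounded in terms of $\varrho$, $\gamma_2$, and $\|r_1\|$. For $\kappa$ small, (2.3) is then at most one, and (ii) holds by the choice of $r_0$. □

On these systems the root is the only stationary point of $f$, and $K$ is the weight of a single equation. The systems do not depend on the family or on its margin.

## 3. Subsets chosen in advance

All our upper bounds rest on finding a subset in which a witness is nearly alone.

**Lemma 3.1.** *Suppose that each equation lies in at most $d$ subsets and that*
$$\gamma_\theta\le\epsilon/(2\sqrt d). \tag{3.1}$$
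*Let $i$ be a witness in* (2.2). *If some $\mathcal I_j$ contains $i$ and satisfies $\|z_{\mathcal I_j\setminus\{i\}}\|\le\frac12\epsilon\|z\|$, then* (2.1) *holds.*

*Proof.* We have
$$\theta_j(z)\le|z_i|+\tfrac12\epsilon\|z\|<|r_i|-\tfrac12\epsilon\|z\|.$$
The result follows from $|r_i|\le\theta_j(r)$ and $\|\theta(z)\|\le\sqrt d\,\|z\|$. □

We assume (3.1) in all upper bounds of sections 3 and 4.1. The corresponding lower bounds hold for every $\gamma_\theta\in(0,1)$.

Given a word $\sigma(i)\in[b]^d$ for each equation $i$, the associated *coded family* consists of the sets
$$\{i:\sigma_a(i)=\beta\},\qquad a\in[d],\ \beta\in[b].$$
We call the indices $a$ *positions*. The family has at most $bd$ nonempty subsets, and each equation lies in exactly $d$ of them. Thus $f=\frac d2\|c\|^2$, and the steps and ratios at a given point and radius are those of the full filter.

**3.1. Deterministic subsets.** The upper bounds of this section do not need exact sparsity. Call $z$ *$s$-concentrated* if deleting its $s$ largest components in absolute value leaves a vector of norm at most $\frac12\epsilon\sqrt s\,\|z\|$. Every $s$-sparse vector is $s$-concentrated, and so is every vector when $s\ge4/\epsilon^2$.

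**Lemma 3.2.** *Let $H$ be a random map on $[m]$ with $\Pr[H(i)=H(j)]\le1/(4s)$ for $i\ne j$. Fix $i$ and an $s$-concentrated vector $z$. With probability at least $\frac12$,*
$$\sum_{j\ne i,\ H(j)=H(i)}z_j^2\le\tfrac14\epsilon^2\|z\|^2.$$

*Proof.* The probability that one of the $s$ largest components occurs in the sum is at most $\frac14$. The expected contribution of the other components is at most $\epsilon^2\|z\|^2/16$. By Markov's inequality, it exceeds $\epsilon^2\|z\|^2/4$ with probability at most $\frac14$. □

A set $S\not\ni i$ *masks* $i$ if every subset containing $i$ meets $S$. A family is *$s$-disjunct* if no equation is masked by a set of at most $s$ others. If $S$ masks $i$, then
$$\theta_j(\mathbf 1_S)\ge\theta_j(e_i)\quad\text{for all }j, \tag{3.2}$$
so the family does not admit the sequence $e_i,\mathbf 1_S$. The full filter admits it whenever $\epsilon\sqrt{|S|}<1$.

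**Theorem 3.3.** *Suppose that $1\le s\le m-2$ and $\epsilon\sqrt s<1$.*

(i) *An $s$-disjunct family admits every sequence of $s$-sparse vectors admitted by the full filter.*

(ii) *For any other family, there are diffeomorphisms $c_K$ and a starting point such that the full filter finds the root in three iterations, with $s$-sparse residuals, while the given family needs $\Omega(\sqrt K)$ iterations.*

(iii) *There is a coded family of at most $96s^2\lceil2\log_2m\rceil$ subsets for which* (2.2) *implies* (2.1) *for every $r$ and every $s$-concentrated $z$.*

*Proof.* For (i), take a subset that contains the witness and misses the rest of the support of the trial residual, and apply Lemma 3.1. For (ii), apply Lemma 2.1 to a sequence $e_i,\mathbf 1_S$ satisfying (3.2). Here $S\neq\emptyset$ because the family covers $[m]$, and a common zero component exists because $m\ge s+2$.

For (iii), put $\nu=\lceil2\log_2m\rceil$, $d=4s\nu$, and $b=24s$, and draw the words independently and uniformly. Two words agree in at least $\nu$ positions with probability at most
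$$\binom d\nu b^{-\nu}\le(e/6)^\nu\le m^{-2}.$$
There is therefore a choice in which no two words do so. For this choice, the map $H=\sigma_a$, with $a$ uniform in $[d]$, satisfies the hypothesis of Lemma 3.2. Hence, for every $z$ and every witness, some position provides the subset required by Lemma 3.1. □

The least possible $p$ is thus exactly the least size $t(s,m)$ of an $s$-disjunct family. Two classical bounds apply to it.

- Füredi [7] proved that $m\le s+\binom{p}{\lceil 2(p-s)/(s(s+1))\rceil}$. This gives $t(s,m)=\Omega(s^2\log m/\log s)$ for $s\ge2$ and $m\ge s^3$.
- Bassalygo's bound (see [4]) is $t(s,m)\ge\min\{m,\binom{s+2}2\}$. No saving is therefore possible once $s\ge\sqrt{2m}$.

A partition is $1$-disjunct only if all its parts are singletons, so disjoint subsets save nothing even when $s=1$.

The construction of [14] shows what overlap can achieve. Label the equations by distinct polynomials of degree at most three over the field with 19 elements. Let each word list the values of the polynomial at 16 fixed points. Two words agree in at most three positions, so the coded family is $5$-disjunct. It has 304 subsets and accommodates $19^4=130{,}321$ equations.

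**3.2. Random subsets.** Randomization removes the dependence on $m$ and one factor $s$. The next lemma limits what else it can achieve.

**Lemma 3.4.** *For every $\tau\in(0,1)$ there are an integer $\omega\ge16$ and a constant $\chi>0$ with the following property. If $p\ge s$ and $n\ge\omega p$, there is a distribution on pairs $(i,S)$, with $i\in[n]$, $S\subseteq[n]\setminus\{i\}$, and $|S|<s$, such that every list of at most $p$ subsets of $[n]$ satisfies*
$$\Pr[S\text{ masks }i]\ \ge\ \tfrac12\exp\!\big(-(1+\tau)(\ln2)^2p/s\big)-e^{-\chi s}. \tag{3.3}$$

*Proof.* Let $\xi\in(0,1)$ and $\pi=(1-\xi)s/n$. Form $S_0$ by including each index independently with probability $\pi$, and let $Q_i$ be the probability that $S_0\setminus\{i\}$ masks $i$. Increasing events are positively correlated under a product measure [12], so
$$Q_i\ge\prod_{j:\ i\in\mathcal I_j}\big(1-(1-\pi)^{|\mathcal I_j|-1}\big).$$

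For $g\ge2$, put $u=(1-\pi)^{g-1}$. The elementary inequality $\ln u\,\ln(1-u)\le(\ln2)^2$, together with $1-u\ge\pi$, gives
$$-g\ln(1-u)=\frac{\ln u\,\ln(1-u)}{-\ln(1-\pi)}-\ln(1-u)\le\frac{(\ln2)^2}{\pi}+\ln\frac1\pi=:E.$$
Let $V$ be the set of indices $i$ for which $\{i\}$ is not in the list. Then $|V|\ge n-p\ge n/2$ and $\sum_{i\in V}\ln(1/Q_i)\le pE$. Jensen's inequality yields
$$\frac1n\sum_{i=1}^nQ_i\ge\frac12\exp\Big(-\frac{pE}{n-p}\Big)=\frac12\exp\Big(-\frac ps\cdot\frac{(\ln2)^2+\pi\ln(1/\pi)}{(1-\xi)(1-p/n)}\Big).$$
Both $\pi$ and $p/n$ are at most $1/\omega$. For $\xi$ small and $\omega$ large, the last fraction is thus at most $(1+\tau)(\ln2)^2$.

Finally, choose $i$ uniformly and independently of $S_0$. Put $S=S_0\setminus\{i\}$ if $|S_0|<s$, and $S=\emptyset$ otherwise. Chernoff's bound gives $\Pr[|S_0|\ge s]\le e^{-\xi^2s/2}$, which proves (3.3) with $\chi=\xi^2/2$. □

A random family has *error at most $\delta$* on a class of vectors if, for each fixed $r$ and each fixed $z$ in the class satisfying (2.2), the test (2.1) fails with probability at most $\delta$. By the union bound, a fixed sequence of $T$ vectors of the class admitted by the full filter is then admitted with probability at least $1-\binom T2\delta$.

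**Theorem 3.5.** *Let $0<\delta<1$.*

(i) *Error at most $\delta$ can be achieved with $(\lceil s/\ln2\rceil+1)\lceil\log_2(1/\delta)\rceil$ subsets on $s$-sparse vectors, and with $4s\lceil\log_2(1/\delta)\rceil$ subsets on $s$-concentrated vectors.*

(ii) *Suppose that $\epsilon\sqrt s<1$, $\delta\to0$, $\ln(1/\delta)=o(s)$, and $s\ln(1/\delta)=o(m)$. The least $p$ for which a random family of at most $p$ subsets has error at most $\delta$ on $s$-sparse vectors is*
$$(1+o(1))\,\frac{s\ln(1/\delta)}{(\ln2)^2}.$$

*Proof.* Draw independent uniform words of length $d=\lceil\log_2(1/\delta)\rceil$. If $b=\lceil s/\ln2\rceil+1$, then
$$(1-1/b)^s\ge e^{-s/(b-1)}\ge\tfrac12. \tag{3.4}$$
Each position therefore separates the witness from the rest of the support of an $s$-sparse vector with probability at least $\frac12$. The positions are independent, so Lemma 3.1 gives error at most $2^{-d}$. For concentrated vectors, take $b=4s$ and use Lemma 3.2. This proves (i) and the upper bound in (ii).

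For the lower bound, fix $\tau\in(0,1)$ and let $p=\lfloor(1-\tau)s\ln(1/\delta)/(\ln2)^2\rfloor$. Eventually Lemma 3.4 applies, with $n=m-1$, to the intersections of the subsets with $[n]$. Averaging over the random family, we find a fixed pair $(i,S)$ for which (3.2) holds with probability at least
$$\tfrac12\delta^{1-\tau^2}-e^{-\chi s}.$$
This eventually exceeds $\delta$. □

The pair found in this proof leaves the last equation unused, so Lemma 2.1 applies. On the resulting systems the full filter takes three iterations, and the random family takes $\Omega(\sqrt K)$ with probability greater than $\delta$.

## 4. Subsets tailored to the problem

The suggestions in [9] use knowledge of the problem, such as a domain decomposition or the size of the initial residuals. To cover every such strategy, we now allow the family to depend on the entire Newton run.

Let $P(s,T)$ be the least $p$ with the following property: every sequence of at most $T$ $s$-sparse vectors, in any dimension, that is admitted by the full filter for some $\epsilon$ is admitted by some family of at most $p$ subsets for some $\gamma_\theta$.

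**4.1. An upper bound.** Theorem 3.5(i) with $\delta=T^{-2}$ gives about $2s\ln T/(\ln2)^2$ subsets. For long runs, the factor two can be removed by replacing the few words that are nearly masked.

**Lemma 4.1.** *For every $\tau\in(0,1)$, all sufficiently large $s$, and all $T\ge1$,*
$$P(s,T)\le(1+\tau)\,\frac{s\ln(sT)}{(\ln2)^2}.$$

*Proof.* Let $S_1,\dots,S_T$ be the supports and $U$ their union. Every witness belongs to $U$, and $|U|\le sT$. By Lemma 3.1, it suffices to find words $\sigma(i)\in[b]^d$ such that
$$\text{for all }i\in U\text{ and all }k,\quad \sigma_a(i)\notin\{\sigma_a(j):j\in S_k\setminus\{i\}\}\ \text{ for some }a. \tag{4.1}$$
Equations outside $U$ may receive any word. We take
$$b=\lceil s/\ln2\rceil+1,\qquad d=\lceil(1+\tau/2)\log_2(sT)\rceil,$$
so that $bd$ obeys the stated bound for large $s$.

Let $D(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. Since $D(1-2\xi\,\|\,\frac12+\xi)\to\ln2$ as $\xi\to0$, we may fix $\xi\in(0,\frac18)$, depending only on $\tau$, such that
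$$q:=\exp\big(-d\,D(1-2\xi\,\|\,\tfrac12+\xi)\big)\le(sT)^{-1-\tau/4}.$$
With $C=\lceil8/\tau\rceil$, we then have
$$sT\,(sTq)^C\le1/(sT). \tag{4.2}$$

Draw independent uniform *candidates* $\sigma^1(i),\dots,\sigma^C(i)\in[b]^d$ for every $i\in U$. We use three definitions, in which sets are always represented by their first candidates.

- For a word $w$ and a set $S\subseteq U$, $\operatorname{cov}(w,S)$ is the number of positions $a$ with $w_a\in\sigma^1_a(S)$.
- The set $S$ is *light* if $\sum_a|\sigma^1_a(S)|\le(\frac12+\xi)bd$. Subsets of light sets are light.
- A candidate $w$ for $i$ is *bad* if $\operatorname{cov}(w,S_k\setminus\{i\})\ge(1-\xi)d$ for some $k$.

We claim that the following four properties hold together with positive probability.

(a) Every $S_k$ is light.

(b) Any two candidates agree in fewer than $\xi d/C$ positions.

(c) Every $i\in U$ has a candidate that is not bad.

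(d) Every $S_k$ contains fewer than $C$ indices whose first candidate is bad.

By (3.4), the sum defining the lightness of $S_k$ has mean at most $bd/2$. It depends on at most $sd$ independent letters, each of which changes it by at most one. The bounded differences inequality [16] shows that (a) fails with probability at most
$$T\exp(-2\xi^2b^2d/s)\le1/(sT),$$
provided that $s\ge\xi^{-2}$. Property (b) fails with probability at most
$$(CsT)^2\,2^d\,b^{-\xi d/C}\le C^2/(sT),$$
provided that $b^{\xi/C}\ge16$.

To treat (c) and (d), fix $W\subseteq U$ and condition on the first candidates of the indices outside $W$. Call a word $w$ *$W$-covered* if, for some $k$, the set $S_k\setminus W$ is light and
$$\operatorname{cov}(w,S_k\setminus W)\ge(1-2\xi)d.$$
For a uniform word and a light set, this count is a sum of $d$ independent Bernoulli variables whose average mean is at most $\frac12+\xi$. By Hoeffding's bound [13, Theorem 1], it reaches $(1-2\xi)d$ with probability at most $q$. The candidates of indices in $W$ are independent of one another and of the conditioning. Hence any $C$ specified ones are all $W$-covered with probability at most $(Tq)^C$.

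If (a) holds and (c) fails at $i$, then all $C$ candidates for $i$ are $\{i\}$-covered. The probability that this happens for some $i$ is at most $sT(Tq)^C$.

Suppose next that (a) and (b) hold and (d) fails. Choose a set $W$ of $C$ indices, contained in one support, whose first candidates are bad. For $i\in W$, property (b) shows that deleting the other members of $W$ from a set $S$ reduces $\operatorname{cov}(\sigma^1(i),S)$ by less than $\xi d$. Thus all $C$ first candidates are $W$-covered. There are at most $Ts^C$ choices of $W$, so this event has probability at most $Ts^C(Tq)^C$.

By (4.2), the total probability of failure is at most $(C^2+3)/(sT)$. This is less than one for large $s$, which proves the claim.

Fix candidates satisfying (a)–(d), and let $\sigma(i)$ be the earliest candidate for $i$ that is not bad. Given $i$ and $k$, the members of $S_k\setminus\{i\}$ that kept their first candidates together match $\sigma(i)$ in fewer than $(1-\xi)d$ positions. There are fewer than $C$ other members, and each matches it in fewer than $\xi d/C$ positions. Some position remains unmatched, which is (4.1). □

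**4.2. A lower bound.** We next construct one sequence that defeats every small family.

**Lemma 4.2.** *Let $\tau\in(0,1)$, and let $\chi$ be as in Lemma 3.4. Suppose that $s$ is sufficiently large and $s^3\le T\le e^{\chi s}$. Put*
$$p=\Big\lfloor(1-\tau)\frac{s\ln(T/s^2)}{(\ln2)^2}\Big\rfloor.$$
*For some $m>16s$, there is a sequence of fewer than $T$ distinct, nonzero, $s$-sparse vectors of $\mathbb R^m$, with a common zero component, that is admitted by the full filter for every $\epsilon<1/(4\sqrt s)$ and by no family of at most $p$ subsets.*

*Proof.* For large $s$ we have $p\ge s$. Put $n=\omega p$ and $m=n+1$. Draw $N=\lfloor T/2\rfloor$ independent pairs $(i,S)$ from the distribution of Lemma 3.4. For a fixed list of $p$ subsets of $[n]$, the probability that $S$ masks $i$ in a given pair is at least
$$\tfrac12(T/s^2)^{-(1-\tau^2)}-\frac1T\ \ge\ \tfrac14(T/s^2)^{-(1-\tau^2)}=:\phi.$$
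Since $T/s^2\ge T^{1/3}$,
$$\phi N\ge\tfrac1{12}s^2T^{\tau^2/3},\qquad\text{whereas}\qquad np\le5\omega s^2(\ln T)^2.$$
Thus $2^{np}e^{-\phi N}<1$ for large $s$. There are $2^{np}$ lists, shorter ones being padded with empty sets. We may therefore fix $N$ pairs such that, for every list, $S$ masks $i$ in at least one of them.

For each pair, enlarge $S\cup\{i\}$ to a set $R\subseteq[n]$ of exactly $s$ elements. Let $R_1,\dots,R_{N'}$ be the distinct sets obtained, and consider the sequence
$$e_1,\ \dots,\ e_n,\ \tfrac45\mathbf 1_{R_1},\ \dots,\ \tfrac45\mathbf 1_{R_{N'}}. \tag{4.3}$$
Its length is less than $T$ for large $s$, because $n=O(s\ln T)$.

The full filter admits (4.3), as the following three cases show.

- The vector $e_j$ passes $e_i$, with witness $i$, when $j\ne i$.
- The vector $\frac45\mathbf 1_R$ passes $e_i$, with witness $i$, because $\frac45<1-\frac45\epsilon\sqrt s$.
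- If $R\ne R'$, any index in the nonempty set $R\setminus R'$ witnesses that $\frac45\mathbf 1_{R'}$ passes $\frac45\mathbf 1_R$.

Now take any family of at most $p$ subsets, and intersect its subsets with $[n]$. Choose a pair in which $S$ masks $i$, and let $R$ be the corresponding set. Every $\mathcal I_j$ containing $i$ contains at least two members of $R$, so
$$\theta_j(\tfrac45\mathbf 1_R)\ge\tfrac45\sqrt2>1=\theta_j(e_i).$$
For every other subset, $\theta_j(e_i)=0$. Hence $\frac45\mathbf 1_R$ does not pass $e_i$. □

Lemmas 2.1, 4.1, and 4.2 together give our main result.

**Theorem 4.3.** *For every $\tau\in(0,1)$ there are $s_0$ and $\chi>0$ such that, if $s\ge s_0$ and $s^3\le T\le e^{\chi s}$, then*
$$(1-\tau)\frac{s\ln(T/s^2)}{(\ln2)^2}\ <\ P(s,T)\ \le\ (1+\tau)\frac{s\ln(sT)}{(\ln2)^2}. \tag{4.4}$$
*In particular, if $s\to\infty$ with $\ln s=o(\ln T)$ and $\ln T=o(s)$, then*
$$P(s,T)=(1+o(1))\,\frac{s\ln T}{(\ln2)^2}.$$

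*Moreover, under the conditions of* (4.4) *and for any given $\Delta_0$ and $\gamma_2$, there are diffeomorphisms $c_K$ of some $\mathbb R^m$ and a starting point with the following properties. With the full filter and any $\epsilon<1/\sqrt m$, Algorithm 2.1 finds the root in at most $T$ iterations, with $s$-sparse residuals. With any family whose size is at most the left-hand side of* (4.4), *it needs at least the number of iterations in* (2.3).

Overlap is again essential. A partition that admits $e_1,\dots,e_T$ must place these $T$ equations in different parts, so disjoint subsets may need dimension $T$ even for $s=1$.

**4.3. Finding the best subsets.** We finally show that every additional dimension can matter, and that the best family is hard to find. The combinatorial step is the known link between colorings and antichains; see Poljak and Rödl [19].

**Theorem 4.4.** *Let $G$ be a graph on $[m-1]$ with at least one edge and chromatic number $\nu$. One can construct in polynomial time a sequence of $1$-sparse vectors, admitted by the full filter and satisfying the hypotheses of Lemma 2.1, with the following property. For margins $\gamma_\theta<1/\sqrt p$, the least size of a family admitting it is*
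$$\nu\quad\text{for disjoint subsets},\qquad \min\Big\{p:\binom p{\lfloor p/2\rfloor}\ge\nu\Big\}\quad\text{for arbitrary subsets}.$$
*In both cases it is NP-hard to decide whether three subsets suffice for a given sequence.*

*Proof.* List both orientations of every edge as $(i_a,j_a)$, $a=1,2,\dots$, and put
$$r_{2a-1}=4^{-a}e_{i_a},\qquad r_{2a}=4^{-a}e_{j_a}.$$
For each term $z$, we have $\theta_j(z)\le\|z\|$ and $\gamma_\theta\|\theta(z)\|<\|z\|$. Hence each term passes every term with a smaller value of $a$. Also, $r_{2a}$ passes $r_{2a-1}$ exactly when some subset contains $i_a$ but not $j_a$. The same reasoning shows that the full filter admits the sequence.

Write $\Sigma_i=\{j:i\in\mathcal I_j\}$. The family admits the sequence if and only if, for each edge $\{i,i'\}$, neither of $\Sigma_i$ and $\Sigma_{i'}$ contains the other. For a partition, this says that the parts color $G$ properly.

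In general, the subsets of $[p]$ can be partitioned into $\binom p{\lfloor p/2\rfloor}$ chains, by the theorems of Sperner and Dilworth. Coloring $i$ by the chain containing $\Sigma_i$ shows that $\nu\le\binom p{\lfloor p/2\rfloor}$. Conversely, this inequality allows us to assign distinct sets of size $\lfloor p/2\rfloor$ to the color classes. Equation $m$ may be placed in any subset.

In both cases, three subsets suffice exactly when $G$ is $3$-colorable. □

Taking complete graphs and applying Lemma 2.1 gives a strict hierarchy. For every $p\ge1$, there are systems $c_K$ that a suitable family of $p+1$ subsets solves in a number of iterations independent of $K$, while every family of $p$ subsets needs $\Omega(\sqrt K)$.

## 5. Further comments and perspectives

We have shown that the moderate loss observed in [9] for coarse partitions has no worst-case counterpart. Merging any two equations can make a three-iteration run arbitrarily long. When Newton residuals are sparse or concentrated, overlapping coded families avoid this with a dimension that is logarithmic in $m$, or independent of $m$ if a small probability of error is allowed. These families require no change to the algorithm, and the convergence theory of [9] applies to them when $\gamma_\theta<1/\sqrt p$.

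The guarantees are one-sided. A coded family may accept a point that the full filter rejects because of its margin, although a residual never passes an entry that is at least as small in every equation. The hard systems of Lemma 2.1 are specially constructed and become ill-conditioned as $K$ grows. We have made no numerical experiments, and it remains to be measured how concentrated Newton residuals are in applications.

Three questions are left open. The first is the gap of at most a factor of order $\log s$ between the bounds quoted for $t(s,m)$, which by Theorem 3.3 is exactly the classical problem on disjunct families. The second is whether the iteration bound (2.3) holds for the other two margins of [9], for which (2.5) is not available. The third is whether families that change during the run can improve on (4.4).

## References

[1] M. Aldridge, *Individual testing is optimal for nonadaptive group testing in the linear regime*, IEEE Trans. Inform. Theory, 65 (2019), pp. 2058–2061.

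[2] B. H. Bloom, *Space/time trade-offs in hash coding with allowable errors*, Comm. ACM, 13 (1970), pp. 422–426.

[3] G. Cormode and S. Muthukrishnan, *An improved data stream summary: The count-min sketch and its applications*, J. Algorithms, 55 (2005), pp. 58–75.

[4] A. G. D'yachkov and V. V. Rykov, *Bounds on the length of disjunctive codes*, Problemy Peredachi Informatsii, 18 (1982), no. 3, pp. 7–13.

[5] M. Fatemi and N. Mahdavi-Amiri, *A filter trust-region algorithm for unconstrained optimization with strong global convergence properties*, Comput. Optim. Appl., 52 (2012), pp. 239–266.

[6] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

[7] Z. Füredi, *On r-cover-free families*, J. Combin. Theory Ser. A, 73 (1996), pp. 172–173.

[8] M. Gonen, M. Langberg, and A. Sprintson, *Group testing on general set-systems*, in Proc. IEEE International Symposium on Information Theory, 2022.

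[9] N. I. M. Gould, S. Leyffer, and Ph. L. Toint, *A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares*, SIAM J. Optim., 15 (2004), pp. 17–38.

[10] N. I. M. Gould, C. Sainvitu, and Ph. L. Toint, *A filter-trust-region method for unconstrained optimization*, SIAM J. Optim., 16 (2005), pp. 341–357.

[11] N. I. M. Gould and Ph. L. Toint, *FILTRANE, a Fortran 95 filter-trust-region package for solving nonlinear least-squares and nonlinear feasibility problems*, ACM Trans. Math. Software, 33 (2007), article 3.

[12] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc., 56 (1960), pp. 13–20.

[13] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[14] W. H. Kautz and R. C. Singleton, *Nonrandom binary superimposed codes*, IEEE Trans. Inform. Theory, 10 (1964), pp. 363–377.

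[15] D. Kiessling, S. Leyffer, and C. Vanaret, *A unified funnel restoration SQP algorithm*, arXiv:2409.09208, 2024.

[16] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[17] M. Mézard and C. Toninelli, *Group testing with random pools: Optimal two-stage algorithms*, IEEE Trans. Inform. Theory, 57 (2011), pp. 1736–1745.

[18] J. Nelson, H. L. Nguyen, and D. P. Woodruff, *On deterministic sketching and streaming for sparse recovery and norm estimation*, Linear Algebra Appl., 441 (2014), pp. 152–167.

[19] S. Poljak and V. Rödl, *On the arc-chromatic number of a digraph*, J. Combin. Theory Ser. B, 31 (1981), pp. 190–198.
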